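# The worst-case convergence of the fixed-point iteration and cyclic reduction for the matrix equation $X+A^*X^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $n\times n$ equation $X+A^*X^{-1}A=Q$ has a positive definite solution, and let $X_L$ be the maximal one. We determine the exact worst-case error of the fixed-point iteration and of Meini's cyclic reduction algorithm. Started at $Q$, the fixed-point iterates satisfy

$$X_L\le X_k\le \frac{(k+1+n)!\,(k+1-n)!}{((k+1)!)^2}\,X_L\qquad(k\ge n-1),$$

and the constant is best possible for every such $n$ and $k$. In exact arithmetic, Meini's algorithm therefore reaches relative error $\varepsilon\le1$ within $\lceil\log_2(n^2/\varepsilon)\rceil+1$ steps, however ill-conditioned the equation is. This count is sharp to within one step. If the spectral radius of $X_L^{-1}A$ is at most a fixed $\rho\in(0,1)$, the worst-case number of fixed-point steps for a fixed tolerance is asymptotic to $n(1+\rho)/(1-\rho)$ as $n\to\infty$. We also treat a class of other initial matrices and the residual stopping test, and we find the leading term of the error in the critical case.

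## 1 Introduction

This paper is about the number of iterations needed to solve

$$X+A^*X^{-1}A=Q,\tag{1}$$

where $A,Q\in\mathbb C^{n\times n}$ and $Q>0$. Inequalities between Hermitian matrices refer to the Loewner order. The spectral norm and spectral radius are written $\|\cdot\|$ and $\rho(\cdot)$. All statements concern exact arithmetic.

We call (1) *solvable* if it has a positive definite solution. By [3], a solvable equation has a maximal solution $X_L$, and the matrix

$$S=X_L^{-1}A$$

satisfies $\rho(S)\le1$. The case $\rho(S)=1$ is called *critical*. The basic method for computing $X_L$ is the fixed-point iteration.

**Algorithm 1**

$$X_k=Q-A^*X_{k-1}^{-1}A,\qquad k=1,2,\dots$$

We take $X_0=Q$ unless stated otherwise. The iterates then decrease to $X_L$ [3], and $\limsup_k\|X_k-X_L\|^{1/k}\le\rho(S)^2$ [7]. Meini [10] obtained a faster method from cyclic reduction.

**Algorithm 2** Set $A_0=A$ and $Q_0=Z_0=Q$. For $j=0,1,\dots$, compute

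$$\begin{aligned}A_{j+1}&=A_jQ_j^{-1}A_j,\\ Q_{j+1}&=Q_j-A_j^*Q_j^{-1}A_j-A_jQ_j^{-1}A_j^*,\\ Z_{j+1}&=Z_j-A_j^*Q_j^{-1}A_j.\end{aligned}$$

This algorithm is well defined for every solvable equation, and

$$Z_j=X_{2^j-1};\tag{2}$$

see [10] and [11, Section 6.2]. It converges quadratically if $\rho(S)<1$. In the critical case it converges at least linearly with rate $1/2$. This was proved in [6] for semisimple unimodular eigenvalues and in [2] in general. A further asymptotic analysis of doubling algorithms is given in [9].

The constants in these results depend on the equation, for example through the conditioning of a Jordan basis of $S$. They do not give a number of steps that suffices for all equations. More is known for special $A$. For $Q=I$ and $\|A\|\le1/2$, Ivanov, Hasanov and Uhlig [8] proposed better initial matrices. Fital and Guo [5] proved that one of these improves the rate when $A$ is normal, and observed little gain for general non-normal $A$. Their work raises the question of how slow the iteration can be when $A$ is unrestricted.

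We answer this question for the relative error

$$e_k=\|X_L^{-1/2}(X_k-X_L)X_L^{-1/2}\|,$$

which is an upper bound for $\|X_k-X_L\|/\|X_L\|$. Put

$$\Lambda(n,N)=\frac{(N+n)!\,(N-n)!}{(N!)^2},\qquad N\ge n.$$

Our main result, Theorem 5, states that for $k\ge n-1$ the supremum of $e_k$ over all solvable equations of order $n$ is exactly $\Lambda(n,k+1)-1$. For large $k$ this is about $n^2/k$. For $Q=I$ and normal $A$ the supremum is $1/(k+1)$. Thus, for small tolerances, arbitrary non-normality costs a factor of about $n^2$ in Algorithm 1 and about $2\log_2n$ extra steps in Algorithm 2.

We also find the exact worst case for each prescribed spectrum of $S$, and the length of the worst transient when $\rho(S)<1$ and $n$ is large. Further results cover other initial matrices, the residual stopping test, and discrete algebraic Riccati equations.

Our starting point is the variational description of the iterates, which is standard in linear-quadratic control and is closely related to the Schur complement approach of [1]. It leads to an extremal problem for polynomials, dual to a Turán-type inequality for power sums. Constructions of Halász, Kós and Denisov, described by Erdélyi [4], give the right order for that problem but lose at least a factor $\pi^2/4$ asymptotically. Erdélyi suggested that this factor is unnecessary in the continuous analogue. We need the exact value in every finite degree, and obtain it from Cesàro means and the interpolation argument of Stein and Weiss [13].

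## 2 Preliminaries

A simultaneous congruence of $A$, $Q$ and $X_0$ transforms $X_L$ and all iterates by the same congruence. It preserves $e_k$ and the similarity class of $S$. We may therefore normalize either $Q$ or $X_L$ to be $I$.

Let $0\le\theta<1$. We call $X_0$ *$\theta$-admissible* if there is a Hermitian $Y$ such that

$$\begin{bmatrix}Q-Y&A^*\\A&Y\end{bmatrix}\ge0,\qquad X_0\ge(1-\theta)X_L+\theta Y.\tag{3}$$

The following are examples.

- Every $X_0\ge X_L$, including $Q$, is $0$-admissible. Take $Y=X_L$.
- If $Q=I$ and $A$ is normal, every $\gamma I$ with $\gamma\ge1/2$ is $\frac12$-admissible. Take $Y=I-X_L$ and diagonalize $A$.
- If $Q=I$ and $\|A\|<1/2$, let $\beta>1/2$ satisfy $\beta(1-\beta)=\|A\|^2$. The matrices $\gamma I$, $1/2\le\gamma\le1$, used in [8] satisfy (3) with $Y=(1-\beta)I$ and $\theta=(1-\gamma)/\beta$.

Write $E_k=X_k-X_L$ and $\|x\|_L^2=x^*X_Lx$. Given vectors $x_0,u_1,u_2,\dots$, define

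$$x_j=Sx_{j-1}+u_j.\tag{4}$$

**Lemma 1** *Let $X_0$ be $\theta$-admissible. Then every $X_k$ is positive definite, and*

$$x_0^*E_kx_0=\min_{u_1,\dots,u_k}\Big(\sum_{j=1}^k\|u_j\|_L^2+x_k^*E_0x_k\Big).\tag{5}$$

*Moreover, for all $u_1,\dots,u_k$,*

$$x_k^*E_0x_k\ge-\theta\sum_{j=1}^k\|u_j\|_L^2\qquad\text{if }x_0=0.\tag{6}$$

**PROOF.** Let $f(X)=Q-A^*X^{-1}A$ and $Z=(1-\theta)X_L+\theta Y$. Since $Y\ge0$, we have $Z>0$. By convexity, the first inequality in (3) holds with $Z$ in place of $Y$, so $f(Z)\ge Z$. As $f$ preserves order, $X_k\ge Z$ for all $k$.

We have $A=X_LS$ and $Q=X_L+S^*X_LS$. Hence, for Hermitian $X$,

$$x^*Qx-2\operatorname{Re}y^*Ax+y^*Xy=\|x\|_L^2+\|y-Sx\|_L^2+y^*(X-X_L)y.$$

If $X>0$, the minimum of the left side over $y$ is $x^*f(X)x$. This gives (5) by induction.

For $X=Y$, the left side is at least $x^*Yx$ by (3). With $\Delta=X_L-Y$, this reads

$$y^*\Delta y\le x^*\Delta x+\|y-Sx\|_L^2.$$

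Summing along (4) and using $E_0\ge-\theta\Delta$ gives (6). □

For $X_0=Q$ we have $x_k^*E_0x_k=\|Sx_k\|_L^2$. With $N=k+1$, formula (5) becomes

$$x_0^*E_kx_0=\min\Big\{\sum_{j=1}^N\|u_j\|_L^2:\ S^Nx_0+\sum_{j=1}^NS^{N-j}u_j=0\Big\}.\tag{7}$$

If also $X_L=I$, solving this least squares problem gives

$$E_k=(S^*)^NW_N^{-1}S^N,\qquad W_N=\sum_{j=0}^{N-1}S^j(S^*)^j.\tag{8}$$

For a polynomial $\pi$, let $\|\pi\|_2$ be the Euclidean norm of its coefficients. This is also its $L^2$ norm on the unit circle $\mathbb T$. All integrals over circles use normalized arc length. For a monic polynomial $\chi$, define

$$\mu_N(\chi)=\min\{\|\pi\|_2^2:\ \pi\text{ is monic of degree }N\text{ and divisible by }\chi\},$$

with $\mu_N(\chi)=\infty$ if $N<\deg\chi$.

## 3 Convergence analysis for the worst case

### 3.1 An extremal problem for polynomials

Fix $n\ge1$. For $l\ge0$ put

$$a_l=\binom{l+n}{n},\qquad b_l=\binom{2n}{n}\binom{l+2n}{2n},$$

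$$\varphi_l(z)=(1-z)^n\sum_{i=0}^la_{l-i}\binom{i+n-1}{i}z^i.$$

The next lemma is a form of the classical orthogonality relation for the weight $|1-z|^{2n}$; see [12] for background. We include a short proof.

**Lemma 2** *The functions $z^{-l}\varphi_l(z)$, $l\ge0$, are orthogonal in $L^2(\mathbb T)$, and $\|\varphi_l\|_2^2=b_l$.*

**PROOF.** For $|w|<1$ and $z\in\mathbb T$,

$$\Phi_w(z):=\sum_{l\ge0}w^lz^{-l}\varphi_l(z)=\frac{(1-z)^n}{(1-w)^n(1-w/z)^{n+1}}.$$

Substitute $z=(u+w)/(1+\bar wu)$ with $u\in\mathbb T$, and let $\omega=(1-\bar w)/(1-w)$. Then

$$\frac{|1-z|}{|1-w|}=\frac{|1-\omega u|}{|1+\bar wu|},\qquad |z-w|=\frac{1-|w|^2}{|1+\bar wu|},\qquad \Big|\frac{dz}{du}\Big|=\frac{1-|w|^2}{|1+\bar wu|^2}.$$

The powers of $|1+\bar wu|$ cancel, and $|\omega|=1$. Therefore

$$\int_{\mathbb T}|\Phi_w|^2=\binom{2n}{n}(1-|w|^2)^{-2n-1}=\sum_{l\ge0}b_l|w|^{2l}.$$

Now compare the coefficients of $w^l\bar w^{\,l'}$. □

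**Proposition 3** *Let $\chi$ be monic of degree $n$, with all zeros in the closed unit disk. Then $\mu_N(\chi)\le\Lambda(n,N)$ for $N\ge n$. Equality holds for $\chi(z)=(z-1)^n$.*

**PROOF.** Let $\eta_1,\dots,\eta_n$ be the zeros of $\chi$. Put $m=N-n$ and

$$q(z)=\prod_{i=1}^n(1-\eta_iz),\qquad \frac1{q(z)}=\sum_{j\ge0}h_jz^j,\qquad p(z)=\frac{q(z)}{a_m}\sum_{j=0}^ma_{m-j}h_jz^j.$$

Then $z^Np(1/z)$ is monic of degree $N$ and divisible by $\chi$. Since $b_m/a_m^2=\Lambda(n,N)$, the upper bound will follow from

$$\|p\|_2^2\le b_m/a_m^2.\tag{9}$$

The coefficients of $p$ are polynomials in the $\eta_i$, so $\|p\|_2^2$ is subharmonic in each $\eta_i$. We may thus assume that all $|\eta_i|=1$.

Define $r\in(0,1)$ by $r^2=b_m/b_{m+1}$. The ratio $b_{l+1}/b_l=(l+2n+1)/(l+1)$ decreases in $l$, so $b_lr^{2l}$ is largest at $l=m$. That is,

$$b_{m-j}\le b_mr^{2j}\qquad\text{for all integers }j\le m.\tag{10}$$

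Define $M:L^2(r\mathbb T)\to L^2(\mathbb T)$ by $Mz^j=a_{m-j}z^j$ for all integers $j\le m$, and $Mz^j=0$ for $j>m$. This operator is bounded because $a_{m-j}r^{-j}$ is bounded for $j\le m$. For a weight $w$ defined on both circles, consider the inequality

$$\int_{\mathbb T}|Mg|^2w\le b_m\int_{r\mathbb T}|g|^2w\qquad\text{for all }g\in L^2(r\mathbb T).\tag{11}$$

First let $q_\eta(z)=(1-\eta z)^n$ with $|\eta|=1$. Expanding $1/q_\eta$ on $r\mathbb T$ gives

$$q_\eta\,M(z^j/q_\eta)=\begin{cases}z^j\varphi_{m-j}(\eta z),&j\le m,\\0,&j>m.\end{cases}$$

By Lemma 2 these functions are orthogonal on $\mathbb T$, with squared norms $b_{m-j}$ for $j\le m$. The functions $z^j$ form an orthogonal basis of $L^2(r\mathbb T)$, with squared norms $r^{2j}$. So (10) proves (11) for $w=|q_\eta|^2$.

Next suppose that (11) holds for $w_0$ and $w_1$, each a finite product of positive powers of functions $|1-\eta z|$ with $|\eta|=1$. Such weights are bounded and almost everywhere positive on $\mathbb T$. On $r\mathbb T$ they are bounded above and away from zero. Put $v_s=w_0^{(1-s)/2}w_1^{s/2}$. For unit vectors $g\in L^2(r\mathbb T)$ and $h\in L^2(\mathbb T)$, the function

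$$F(s)=\int_{\mathbb T}v_s\,M(g/v_s)\,\bar h$$

is bounded and continuous on $0\le\operatorname{Re}s\le1$ and analytic inside. On the two boundary lines, $|v_s|^2$ equals $w_0$ and $w_1$ respectively, so $|F|\le\sqrt{b_m}$ there. The three lines theorem extends this bound to the strip. Hence (11) holds for $w_0^{1-s}w_1^s$, $0\le s\le1$.

Applying this step $n-1$ times gives (11) for

$$w=\prod_{i=1}^n|q_{\eta_i}|^{2/n}=|q|^2.$$

The choice $g=1/q$ now gives (9).

Finally, if $\chi=(z-1)^n$, then $p=\varphi_m/a_m$, and (9) is an equality. Any other multiple of $(1-z)^n$ with degree at most $N$ and constant term $1$ differs from $p$ by a combination of $z^j\varphi_{m-j}$, $1\le j\le m$. These are orthogonal to $p$ by Lemma 2, so $p$ has the least norm. □

### 3.2 The exact worst case

We first fix the eigenvalues of $S$ and let everything else vary.

**Theorem 4** *Let $\chi$ be monic of degree $n$, with all zeros in the closed unit disk, and let $X_0=Q$. For every $k\ge0$, the supremum of $e_k$ over all solvable equations (1) for which $S$ has characteristic polynomial $\chi$ is $\mu_{k+1}(\chi)-1$.*

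**PROOF.** Put $N=k+1$, and let $\pi(z)=z^N+c_1z^{N-1}+\dots+c_N$ be divisible by $\chi$. Since $\pi(S)=0$, the vectors $u_j=c_jx_0$ satisfy the constraint in (7). Therefore

$$0\le x_0^*E_kx_0\le(\|\pi\|_2^2-1)\,x_0^*X_Lx_0,$$

and $e_k\le\mu_N(\chi)-1$.

For the converse, let $S$ be a companion matrix of $\chi$ for which the first coordinate vector $v$ is cyclic. For $t\ge1$ put

$$P=\operatorname{diag}(1,t,\dots,t),\qquad A=PS,\qquad Q=P+S^*PS.\tag{12}$$

Then $P$ solves (1). The derivation of (7) and the argument above apply with $P$ in place of $X_L$. By Proposition 3, $P\le X_k\le\Lambda(n,k+1)P$ for large $k$. Thus $X_k\to P$, and so $P=X_L$.

Since $v^*Pv=1$, we have $e_k\ge v^*E_kv$. By (7), $v^*E_kv$ is nondecreasing in $t$. Suppose that its limit $\ell$ as $t\to\infty$ is finite. The minimizers $u_j$ in (7) then remain bounded, and their last $n-1$ components tend to zero. Along a subsequence, $u_j\to c_jv$ with $\sum|c_j|^2\le\ell$.

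The polynomial $\pi=z^N+\sum c_jz^{N-j}$ satisfies $\pi(S)v=0$, so $\chi$ divides $\pi$. Hence $\ell\ge\mu_N(\chi)-1$. This inequality also holds when $\ell=\infty$. □

Theorem 4 and Proposition 3 give our main result.

**Theorem 5** *Let (1) be a solvable equation of order $n$, and let $X_0=Q$. Then*

$$X_L\le X_k\le\Lambda(n,k+1)\,X_L\qquad(k\ge n-1).$$

*For every such $n$ and $k$ the constant is best possible, even among equations with real $A$ and $Q=I$. For $k<n-1$, no finite constant is valid for all equations.*

**PROOF.** Only the restriction to real $A$ and $Q=I$ remains to be justified. For $\chi=(z-1)^n$, the matrices (12) are real, and a real congruence makes $Q=I$. □

**Corollary 6** *Let $0<\varepsilon\le1$, and let $N_*$ be the least $N\ge n$ with $\Lambda(n,N)\le1+\varepsilon$. Over all solvable equations of order $n$, the largest number of steps needed for relative error at most $\varepsilon$ is $N_*-1$ for Algorithm 1 and $\lceil\log_2N_*\rceil$ for Algorithm 2. Moreover,*

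$$n^2/\varepsilon\le N_*\le\lceil n^2/\varepsilon\rceil+n^2,$$

*and the count for Algorithm 2 is either $\lceil\log_2(n^2/\varepsilon)\rceil$ or one more.*

**PROOF.** We have

$$\Lambda(n,N)=\prod_{j=1}^n\Big(1+\frac{2j-1}{N+1-j}\Big).$$

This decreases in $N$, so the exact counts follow from Theorem 5 and (2). It also gives

$$1+\frac{n^2}{N}\le\Lambda(n,N)\le\exp\frac{n^2}{N-n+1}.$$

Since $1/\log(1+\varepsilon)\le1/\varepsilon+1/2$ and $n-1\le n^2/2$, every integer $N\ge n^2/\varepsilon+n^2$ satisfies $\Lambda(n,N)\le1+\varepsilon$. In particular, so does every integer $N\ge2n^2/\varepsilon$. □

### 3.3 Other initial matrices

The improvement found in [5] occurs because $X_0$ agrees with $X_L$ on certain eigenvectors of $S$. The next theorem bounds the error at each step in this situation, without assuming normality.

**Theorem 7** *Let $X_0\ne X_L$ be $\theta$-admissible. Let $\mathcal N\subseteq\ker E_0$ be an invariant subspace of $S$, possibly zero. Let $\chi$, of degree $d$, be the minimal polynomial of the map induced by $S$ on $\mathbb C^n/\mathcal N$. For $k\ge d$, put $\kappa=\mu_k(\chi)-1$. Then*

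$$-\frac{\theta}{1-\theta}\,\kappa X_L\le X_k-X_L\le\kappa X_L,\qquad \kappa\le\Lambda(d,k)-1.$$

**PROOF.** Let $\pi=z^k+\sum c_jz^{k-j}$ attain $\mu_k(\chi)$, and put $u_j^0=c_jx_0$. Write $\|u\|_L^2=\sum_j\|u_j\|_L^2$, so that $\|u^0\|_L^2=\kappa\|x_0\|_L^2$. With these vectors, (4) ends at $\pi(S)x_0\in\mathcal N$. Thus (5) gives the upper bound.

For arbitrary $u$, we have $x_k=\pi(S)x_0+y$, where $y$ is obtained from (4) with initial vector zero and with $u-u^0$ in place of $u$. Hence $x_k^*E_0x_k=y^*E_0y$. By (6), the expression minimized in (5) is at least

$$\|u\|_L^2-\theta\|u-u^0\|_L^2=(1-\theta)\Big\|u+\frac{\theta u^0}{1-\theta}\Big\|_L^2-\frac{\theta}{1-\theta}\|u^0\|_L^2.$$

This gives the lower bound. The estimate for $\kappa$ is Proposition 3. □

The number $\kappa$ is at most the squared norm of the remainder of $z^k$ modulo $\chi$. So $\limsup e_k^{1/k}$ is at most the largest squared modulus of a zero of $\chi$. This contains the upper estimate in [5, Theorem 5].

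In the critical case, all admissible initial matrices with nonsingular error turn out to give the same leading term.

**Theorem 8** *Let $\rho(S)=1$, and let $p_1,\dots,p_s$ be the sizes of the Jordan blocks of $S$ with unimodular eigenvalues. There is a matrix $\Gamma\ge0$ such that*

$$\lim_{k\to\infty}k(X_k-X_L)=\Gamma,\qquad \operatorname{tr}(X_L^{-1}\Gamma)=p_1^2+\dots+p_s^2,$$

*both for $X_0=Q$ and for every $\theta$-admissible $X_0$ with $X_0-X_L$ nonsingular.*

**PROOF.** Normalize $X_L=I$ and put $T=S^*$. Suppose first that $E_0$ is nonsingular. Let $C=[S^{k-1},\dots,S,I]$, so that $CC^*=W_k$. By (6), $C^*E_0C\ge-\theta I$. Minimizing in (5) and using the Woodbury formula gives

$$E_k=T^k(E_0^{-1}+W_k)^{-1}(T^k)^*.\tag{13}$$

The eigenvalues $\nu$ of $W_k^{1/2}E_0W_k^{1/2}$ are the nonzero eigenvalues of $C^*E_0C$, so $\nu\ge-\theta$. The Hermitian matrices

$$W_k^{1/2}(E_0^{-1}+W_k)^{-1}W_k^{1/2}\tag{14}$$

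have eigenvalues $\nu/(1+\nu)$ and are therefore bounded uniformly in $k$.

On the generalized eigenspace of a unimodular eigenvalue $\lambda$, write $T=\lambda e^J$ with $J$ nilpotent. The Jordan blocks of $J$ have the same sizes as those of $T$ there. Choose Jordan chains $v_{i,0},\dots,v_{i,p_i-1}$ for these nilpotent maps, and let $\lambda_i$ be the corresponding eigenvalues of $T$.

We may assume that the eigenvectors $w_i=v_{i,0}$ belonging to the same eigenvalue are orthonormal. Indeed, apply Gram–Schmidt in order of decreasing chain length, subtracting from each chain multiples of the initial parts of the earlier chains. Then

$$T^j(d!\,v_{i,d})=\lambda_i^j\big(j^dw_i+O((j+1)^{d-1})\big),\tag{15}$$

with no error term when $d=0$.

Let $V_k$ have the columns $d!\,k^{-d-1/2}v_{i,d}$, followed by a fixed basis of the invariant subspace for the eigenvalues of $T$ inside the unit circle. We have

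$$\sum_{j<k}j^a\sim\frac{k^{a+1}}{a+1},\qquad \sum_{j<k}\omega^jj^a=O(k^a)\quad(|\omega|=1,\ \omega\ne1).$$

Using (15), and the geometric decay of $T^j$ on the last subspace, we obtain

$$V_k^*W_kV_k=\sum_{j<k}(T^jV_k)^*(T^jV_k)\longrightarrow\operatorname{diag}(H_{p_1},\dots,H_{p_s},G).$$

Here $H_p=[1/(d+d'+1)]_{d,d'=0}^{p-1}$ is the Hilbert matrix and $G>0$. Also, $V_k^*E_0^{-1}V_k$ converges to a matrix that vanishes outside the last diagonal block. Hence, for some $G'$,

$$V_k^*(E_0^{-1}+W_k)V_k\longrightarrow\operatorname{diag}(H_{p_1},\dots,H_{p_s},G').$$

The inverses of the matrices on the left are bounded, because both (14) and $(V_k^*W_kV_k)^{-1}$ are bounded. So the limit is nonsingular.

Let $\mathbf 1$ denote a vector of ones. By (15),

$$\sqrt k\,T^kV_k=[\lambda_1^kw_1\mathbf 1^T,\dots,\lambda_s^kw_s\mathbf 1^T,0]+o(1).$$

Substitution in (13) gives

$$kE_k\longrightarrow\sum_{i=1}^s(\mathbf 1^TH_{p_i}^{-1}\mathbf 1)\,w_iw_i^*=\sum_{i=1}^sp_i^2\,w_iw_i^*.$$

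For the last equality, note that $\mathbf 1^TH_p^{-1}\mathbf 1$ is the sum of the squared values at $1$ of the first $p$ orthonormal Legendre polynomials on $[0,1]$. This sum is $\sum_{d<p}(2d+1)=p^2$. The limit does not involve $E_0$ and has the stated trace.

For $X_0=Q$, use (8) in place of (13). The same calculation applies with the term $E_0^{-1}$ omitted. □

By (2), $2^j(Z_j-X_L)\to\Gamma\ne0$. So Algorithm 2 has rate exactly $1/2$ for every critical equation. If $S$ is similar to a single unimodular Jordan block, then $ke_k\to n^2$, and this one equation attains the bound of Theorem 5 asymptotically.

### 3.4 Equations with a given spectral radius

A small value of $\rho(S)$ gives a good asymptotic rate, but the rate may take effect only after a long delay. For large $n$, the worst delay has a sharp threshold. The same threshold is known for the Fourier coefficients of powers of a Blaschke factor [14].

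**Theorem 9** *Fix $\rho\in(0,1)$ and $c>0$, and let $X_0=Q$. There is a $\delta>0$ such that the following hold for all sufficiently large $n$.*

*(i) If $c>(1+\rho)/(1-\rho)$, every solvable equation of order $n$ with $\rho(S)\le\rho$ satisfies $e_k\le\exp(-\delta n)$ whenever $k+1\ge cn$.*

*(ii) If $c<(1+\rho)/(1-\rho)$, some solvable equation of order $n$ with $\rho(S)=\rho$ satisfies $e_k\ge\exp(\delta n)$ whenever $k+1\le cn$.*

**PROOF.** (i) Let $\chi=\prod(z-\eta_i)$ be the characteristic polynomial of $S$, and put

$$B(z)=\prod_{i=1}^n\frac{z-\eta_i}{1-\bar\eta_iz},\qquad \frac1{B(z)}=\sum_{l\ge0}\beta_lz^{-l}\quad(|z|>\rho).$$

In the Hardy space $H^2$, let $g_j$ be the orthogonal projection of $z^j$ onto $H^2\ominus BH^2$. Then $\sum_{j\ge0}g_jg_j^*=I$ on this subspace. Also, $\|g_j\|$ is the distance in $L^2(\mathbb T)$ from $z^j/B$ to $H^2$, so $\|g_j\|^2=\sum_{l>j}|\beta_l|^2$.

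For $\rho<r<1$ and $|z|=r$, we have $|1/B(z)|\le((1-\rho r)/(r-\rho))^n$. Parseval's identity on this circle gives, for $N\ge cn$,

$$\tau:=\sum_{j\ge N}\|g_j\|^2\le\frac1{1-r^2}\Big(r^c\,\frac{1-\rho r}{r-\rho}\Big)^{2n}.$$

The expression in parentheses equals $1$ at $r=1$, where its derivative is $c-(1+\rho)/(1-\rho)>0$. Fix $r$ slightly below $1$. Then $\tau$ is exponentially small in $n$.

Since $\sum_{j<N}g_jg_j^*\ge(1-\tau)I$, there are numbers $c_j$ with

$$g_N+\sum_{j<N}c_jg_j=0,\qquad \sum_{j<N}|c_j|^2\le\frac{\tau}{1-\tau}.$$

The polynomial $z^N+\sum_{j<N}c_jz^j$ lies in $BH^2$, so $\chi$ divides it. Theorem 4 now gives (i).

(ii) We may assume $c>1$. Since $e_k$ is nonincreasing, it suffices to treat $k+1=N=\lfloor cn\rfloor$. Let $\pi$ be monic of degree $N$ and divisible by $(z-\rho)^n$. Put

$$H=\max_{\mathbb T}|\pi|,\qquad u(z)=\log\frac{|\pi(z)|}{H|z|^N},\qquad v(z)=\log\Big|\frac{z-\rho}{1-\rho z}\Big|-c\log|z|.$$

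By the maximum principle, $u\le0$ for $|z|\ge1$, and $u\le nv$ for $0<|z|\le1$.

The function $v$ vanishes on $\mathbb T$. Its outward radial derivative at $1$ is $(1+\rho)/(1-\rho)-c>0$. So there is $\sigma\in(0,1)$, independent of $n$, such that $v(z)<0$ whenever $|z|<1$ and $|z-1|\le\sigma$. Let

$$\Omega=\{|z|>1\}\cup\{\infty\}\cup\{|z-1|<\sigma\}.$$

Let $\omega$ be the harmonic measure of $\Omega$ at $\infty$, and let $\alpha$ be the arc of $\partial\Omega$ inside the unit disk. Since $u$ is subharmonic near $\overline\Omega$,

$$-\log H=u(\infty)\le n\int_\alpha v\,d\omega=-\delta'n,$$

where $\delta'>0$ depends only on $\rho$ and $c$. Therefore

$$\|\pi\|_2^2\ge\frac{H^2}{N+1}\ge\frac{\exp(2\delta'n)}{cn+1}.$$

Theorem 4, with $\chi=(z-\rho)^n$, gives (ii). □

### 3.5 The residual

Algorithm 1 is usually stopped when the residual $X_k+A^*X_k^{-1}A-Q=X_k-X_{k+1}$ is small. Define

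$$r_k=\|X_k^{-1/2}(X_k-X_{k+1})X_k^{-1/2}\|.$$

For $X_0=Q=I$, this bounds the spectral norm of the residual. To estimate it we must control all eigenvalues of the error together, whereas Theorem 5 controls only the largest.

**Theorem 10** *Let $X_0=Q$ and $\varepsilon>0$.*

*(i) Every solvable equation of order $n$ has $r_k\le\varepsilon$ for some $k<4n\lceil1.5/\sqrt\varepsilon\,\rceil$.*

*(ii) If $n\ge2$ and $\varepsilon<n^{-2}$, some solvable equation of order $n$ has $r_k>\varepsilon$ for all $k<(n-1)/\sqrt\varepsilon-2$.*

**PROOF.** (i) Normalize $X_L=I$. By (8), $\det X_k=\det W_{k+2}/\det W_{k+1}$.

Let $d\ge1$ be an integer, and let $\tau_1,\dots,\tau_n$ be the eigenvalues of $T=(S^*)^d$. The remainder of $z^l$ modulo the characteristic polynomial of $T$ has the Newton form $\sum_{i<n}\gamma_i\prod_{j\le i}(z-\tau_j)$. The divided difference $\gamma_i$ is a sum of $\binom li$ monomials in the $\tau_j$. So the absolute values of the coefficients of the remainder sum to at most $\sum_i\binom li2^i=3^l$. Hence

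$$\|T^ly\|^2\le9^l\sum_{i<n}\|T^iy\|^2.$$

Take $y=(S^*)^jx$, and sum over $0\le j<d$ and $0\le l<2n$. This gives $W_{2nd}\le9^{2n}W_{nd}$, and therefore

$$\prod_{k=nd-1}^{2nd-2}\det X_k\le9^{2n^2}.$$

There are $nd$ factors, and $\det X_k$ is nonincreasing. Thus $\log\det X_{2nd}\le2n(\log9)/d$.

The eigenvalues of $X_k^{-1}X_{k+1}$ lie in $(0,1]$, so

$$r_k\le\log\det X_k-\log\det X_{k+1}.$$

Sum this over $2nd\le k<4nd$ and use $\det X_{4nd}\ge1$. It follows that $r_k\le(\log9)/d^2$ for some $k$ in this range. Now take $d=\lceil1.5/\sqrt\varepsilon\,\rceil$.

(ii) Use (12) with order $n-1$ and $\chi=(z-1)^{n-1}$. For $k\ge n-2$, the proof of Theorem 4 shows that $v^*X_kv\to\Lambda(n-1,k+1)$ as $t\to\infty$. Hence

$$\liminf_{t\to\infty}r_k\ge1-\frac{\Lambda(n-1,k+2)}{\Lambda(n-1,k+1)}=\frac{(n-1)^2}{(k+2)^2}.$$

For large $t$, this gives $r_k>\varepsilon$ for the finitely many $k\ge n-2$ in the stated range. Take the direct sum with the scalar equation $A=1/2$, $Q=1$. Its relative residual is $(k+2)^{-2}$, which exceeds $\varepsilon$ for $k\le n-2$. □

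## 4 The fixed-point iteration for the discrete algebraic Riccati equation

The argument extends to the equation $X=g(X)$, where

$$g(X)=A^*XA+Q-(C+B^*XA)^*(R+B^*XB)^{-1}(C+B^*XA).$$

Here $A$ is $n\times n$, $B$ and $C^*$ are $n\times m$, and $Q$ and $R$ are Hermitian and possibly indefinite. The quantity with a universal bound is now the matrix that is inverted at each step.

**Theorem 11** *Let $X_+$ be a Hermitian solution with $R_+=R+B^*X_+B>0$. Suppose that $F=A-BR_+^{-1}(C+B^*X_+A)$ satisfies $\rho(F)\le1$. For every $X_0\ge X_+$, the iteration $X_k=g(X_{k-1})$ is well defined, and*

$$R_+\le R+B^*X_kB\le\Lambda(n,k)\,R_+\qquad(k\ge n).$$

*The constant is best possible.*

**PROOF.** For $X\ge X_+$, completing the square gives

$$x^*(g(X)-X_+)x=\min_u\big(u^*R_+u+(Fx+Bu)^*(X-X_+)(Fx+Bu)\big).$$

Thus $X_k\ge X_+$ for all $k$. With $x_j=Fx_{j-1}+Bu_j$, induction gives

$$x_0^*(X_k-X_+)x_0=\min_{u_1,\dots,u_k}\Big(\sum_{j=1}^ku_j^*R_+u_j+x_k^*(X_0-X_+)x_k\Big).$$

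By Proposition 3, there is $\pi=z^k+\sum c_jz^{k-j}$ with $\pi(F)=0$ and $\|\pi\|_2^2\le\Lambda(n,k)$. Take $x_0=By$ and $u_j=c_jy$. Then $x_k=\pi(F)By=0$, which proves the upper bound.

For sharpness, let $A$ be the companion matrix of $(z-1)^n$ with cyclic vector $B=v$. Take $Q=0$, $C=0$, $R=1$, $X_+=0$ and $X_0=tI$. As $t\to\infty$, the compactness argument of Theorem 4 gives $1+v^*X_kv\to\Lambda(n,k)$. □

Theorem 5 has no analogue for the minus equation $X-A^*X^{-1}A=Q$ studied alongside (1) in [5,8]. For $n=1$, $Q=1$ and $A=a>0$, the iteration $x_{k+1}=1+a^2/x_k$, $x_0=1$, satisfies $x_{k+2}<1+x_k$. So $x_{2k}\le k+1$, while the positive solution exceeds $a$. The relative error therefore does not tend to zero uniformly in $a$.

## 5 Examples

The following values come from the formulas above.

**Example 1.** Let $Q=I$ and let $A$ be normal with $\|A\|\le1/2$. The equation splits into scalar equations, so Theorem 5 with $n=1$ gives $e_k\le1/(k+1)$. Equality holds when $\|A\|=1/2$. Table 1 compares this case with the general worst case in Corollary 6.

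*Table 1. Worst-case number of steps of Algorithm 2 for $Q=I$ and relative error $10^{-10}$.*

| $n$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Normal $A$ | 34 | 34 | 34 | 34 |
| Arbitrary $A$ | 34 | 40 | 47 | 54 |

**Example 2.** For real $s$, let

$$A=\begin{bmatrix}1&s\\0&1\end{bmatrix},\qquad Q=I+A^*A.$$

Then $X_L=I$ and $S=A$. With $N=k+1$, formula (8) gives

$$(E_k)_{22}=\frac{12+2s^2(N+1)(2N+1)}{N\big(12+s^2(N^2-1)\big)}.$$

For $s=0$ this is $1/N$. For fixed $s\ne0$ it is asymptotic to $4/N$, in agreement with Theorem 8. For fixed $N\ge2$ and $s\to\infty$, it tends to

$$\frac{4N+2}{N(N-1)}=\Lambda(2,N)-1,$$

the bound of Theorem 5.

## 6 Conclusions

For a solvable equation (1), the number of steps needed for a given relative accuracy is bounded in terms of the order $n$ and the tolerance alone. For small $\varepsilon$, the worst case is about $n^2/\varepsilon$ steps for the fixed-point iteration and about $\log_2(n^2/\varepsilon)$ steps for Meini's algorithm. Corollary 6 gives both counts exactly. The relative residual test is met much sooner, after a number of fixed-point steps of order $n/\sqrt\varepsilon$ in the worst case.

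If $\rho(S)$ is at most a fixed $\rho\in(0,1)$ and $n$ is large, the worst-case error of the fixed-point iteration changes from exponentially large to exponentially small near step $n(1+\rho)/(1-\rho)$. In the critical case, an admissible initial matrix can change the leading term of the error only if $X_0-X_L$ is singular, as happens for the normal matrices in [5].

For finite $n$ and $\rho<1$, Theorem 4 reduces the exact worst case to maximizing $\mu_N(\chi)$ over polynomials with zeros in $|z|\le\rho$. We have not determined whether $(z-\rho)^n$ is always a maximizer.
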